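# Cross-Silo De-Anonymization Under Arbitrary Protocols: Exact Threshold and the Price of Coordination

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $k$ silos holds one attribute of the same $m$ pseudonymous people, sampled from a population of size $n$. The silos want to publish all $d$-way contingency tables, for a fixed $d\ge2$. A computationally unbounded adversary has a possibly noisy profile of everyone in the population and wants to name the $m$ people. Liu and Li proved that de-anonymization is unavoidable when enough silos use binary randomized response. We treat all protocols, with any aggregation, any number of rounds and no privacy assumption.

For i.i.d. attributes over a finite alphabet, $k=\Theta(\log n)$ and $(\ln n)^{d+1}\le m=o(n)$, we determine the exact asymptotic trade-off among mean squared error, the fraction of people named, and the secret information shared by the silos. Without shared secrets, tables with error $o(\sqrt m)$ expose almost everyone at the same threshold as the raw records do. Above that threshold, each person kept anonymous costs $kI(W;X)-\ln n+o(k)$ secret nats, where $W$ is a profile entry and $X$ the matching record. For uniform bits and exact profiles, the threshold $\ln n/I_1$ of Liu and Li is exact over all non-coordinated protocols of the corresponding accuracy. A version with non-sharp constants holds for arbitrarily correlated binary populations whose entries carry independent noise.

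## 1 Introduction

### 1.1 Motivation

A clinic, a pharmacy and a number of laboratories each hold one attribute of the participants in a sensitive study. They wish to publish how these attributes vary together without revealing who took part.

Liu and Li [1] study this risk for a single target. If each silo publishes the target's bit through $\varepsilon$-randomized response (RR), identification becomes possible at the scale $k^*=\ln n/I_1$, where $I_1$ is the information in one report. They conclude that silos must coordinate, and note that their attack is proved only for RR.

This leaves the main question open. Silos that hold a whole cohort can publish aggregates or sketches, add fake records, and respond to one another. The desired tables are so short that a trusted curator could release them exactly and expose almost no one. Can the silos do the same in public? If they cannot, how much coordination do they need?

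### 1.2 Beyond Randomized Response: The Utility Question

We fix the task and leave the mechanism free. A protocol is scored by three numbers:

- $\mathrm{err}_d$, the mean squared error of a random $d$-way table, divided by $m$;
- $\phi$, the expected fraction of the cohort that the best adversary names with $m$ guesses;
- $\sigma$, the secret information that the silos exchange, in nats per record.

Let $\kappa=(\ln n)/k$. Let $D(R)$ be the least squared loss with which one record can be described while revealing at most $R$ nats about its profile entry. In the regime of the abstract, the optimal error without coordination is

$$
\mathrm{err}_d=(1-\phi)\,\Pr\big[\mathrm{Bin}(d,D(\kappa))\ge2\big]+o(1). \tag{1}
$$

The formula has a simple reading. An anonymous person can be described with at most $\kappa$ nats per silo, which leaves uncertainty $D(\kappa)$ in each record. A silo can correct for the uncertainty in its own attribute by publishing sums. Products of uncertainties from two or more silos cannot be corrected by any public protocol.

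### 1.3 Contributions

The first three results assume i.i.d. attributes.

1. **Exact trade-off (Theorems 5.4 and 5.5).** We prove (1) and its extension to every $\sigma\ge0$. The lower bound is non-asymptotic and holds for every cohort size. Two rounds attain it in the regime above.
2. **A threshold for all mechanisms (Corollary 5.6).** For uniform bits and exact profiles, require the accuracy of RR followed by one round of sums. Non-coordinated silos can keep $\phi=o(1)$ if $k\sim ck^*$ with $c\le1$, and cannot if $c>1$.
3. **The price of coordination (Corollary 6.1).** Vanishing $\mathrm{err}_d$ requires $\sigma\ge(1-\phi)(I(W;X)-\kappa)-o(1)$. In the regime above this also suffices.
4. **Correlated populations (Theorem 6.2).** Flip each entry of an arbitrary binary table with a fixed positive probability, and give the adversary exact profiles. Publishing just $k/2$ inner products with error $o(\sqrt m)$ and no coordination forces $\phi\ge1-O((\ln n)/k)-o(1)$.

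### 1.4 Paper Organization

Sections 2 and 3 give the background and the model. Section 4 presents the attack, Section 5 the trade-off, and Section 6 the impossibility results. Sections 7 and 8 discuss defenses and scope. The appendices contain the deferred proofs.

## 2 Related Work

**De-anonymization thresholds.** For a fixed memoryless channel, the identification threshold is a mutual information [2, 3]. The RR results of [1] are of this kind. Rate-distortion treatments of privacy optimize the channel of a single curator [4], and $D(R)$ is a function of that type. Here the optimization ranges over interactive multi-party protocols acting on whole columns.

**Vertically partitioned differential privacy.** McGregor et al. [5] prove that two differentially private parties need error $\tilde\Omega(\sqrt m)$ for an inner product. RR is optimal when each private party holds one bit [6]. Minimax rates are known for componentwise local privacy [7] and, up to logarithms and for restricted protocol classes, for two-server regression and covariance estimation [8, 9]. These lower bounds assume differential privacy, whose failure need not identify anyone. Our second round combines one silo's raw data with the others' randomized data, as the interactive estimators in [8] do.

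**Information complexity.** The closest lower bounds concern Gap-Hamming [10, 11] and correlation estimation [12]. They show that accurate two-party protocols reveal $\Omega(m)$ nats, and Hadar et al. [12] find the sharp communication constant when samples are unlimited. They control total information. To obtain (1) we must control the information about each unidentified person separately.

**Reconstruction and tracing.** Attacks on a trusted curator [13, 14] need a number of statistics that grows polynomially with $m$. Without coordination, Theorem 6.2 needs only $O(\log n)$.

**Borrowed techniques.** Lemma 5.1 is the pinning argument of Montanari [15] and Raghavendra and Tan [16]. Bounding the overlap of a posterior sample with the truth follows the planting method, as in [17]. We also use privacy amplification [18] and the change-of-measure bound of [19]. Conditioning two columns in opposite orders, as in Appendix C, is standard in direct-sum proofs [20].

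## 3 Model, Definitions, and Assumptions

### 3.1 Setting

Person $v\in[n]$ has a profile $W_v=(W_{v1},\dots,W_{vk})$, and $\mathbf W$ is the table of all profiles. The cohort $Z=(Z_1,\dots,Z_m)$ is a uniform tuple of distinct persons, independent of $\mathbf W$. We also write $Z$ for the set of its members. Silo $i$ sees only its column of records $(X_{pi})_{p\in[m]}$, indexed by pseudonyms. Information is in nats and norms are Euclidean.

**Definition 3.1 (Protocol and coordination rate).** The silos broadcast finitely many messages to one another. Each message depends on its sender's column, its sender's private coins and the earlier messages. Each is either *public* or *secret*. Write the transcript as $\Pi=(T,K)$, where $T$ is the public part and $K$ the secret part. Public messages may be real-valued, and $K$ is discrete. The *coordination rate* is
$$\sigma=\frac{H(K\mid T)}{mk},$$
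which we assume finite. A protocol with no secret messages is *non-coordinated*.

A shared key is a secret first message, and private point-to-point traffic can be included in $K$. Non-coordinated protocols may use public coins and interaction, so they form a larger class than in [1].

We use the standard *rectangle property*: independent columns remain independent given $\Pi$. Indeed, conditioning on a further message changes only the law of its sender's column.

**Definition 3.2 (De-anonymization rate).** The adversary sees $(\mathbf W,T)$ and outputs a set $L$ of $m$ names. Put
$$\phi=\sup_L\ \mathbb E|L\cap Z|/m.$$

Blind guessing gives $m/n$. For $m=1$ this is the identification game of [1].

**Definition 3.3 (Error).** Let $e_{pi}$ be the indicator vector of the symbol $X_{pi}$. The table of a set $J$ of $d$ silos is $N_J=\sum_p\bigotimes_{i\in J}e_{pi}$. Put
$$\mathrm{err}_d=\frac1m\operatorname*{avg}_{|J|=d}\mathbb E\big\|N_J-\mathbb E[N_J\mid T]\big\|^2 .$$

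Constant $\mathrm{err}_d$ means errors of order $\sqrt m$, the scale of sampling noise. A lower bound on $\mathrm{err}_d$ also bounds worst-case mean squared error.

### 3.2 Assumptions

**Assumption 1 (Independent attributes).** Fix a law $P_{WX}$ on a finite set $\mathcal W\times\mathcal X$, with positive marginals. The $W_{vi}$ are i.i.d. with law $P_W$. Given $(\mathbf W,Z)$, the records are independent, with $X_{pi}\sim P_{X|W}(\cdot\mid W_{Z_pi})$.

Profiles are *exact* if $W=X$. Assumption 1 is in force except in Section 6.2 and Appendix C.

**Assumption 2 (Asymptotic regime).** We have $n\to\infty$, $(\ln n)/k\to\kappa\in(0,\infty)$ and $(\ln n)^{d+1}\le m=o(n)$.

Assumption 2 is used only where stated.

### 3.3 The Trade-off Function

The *loss* of a channel from $X$ to a finite-valued $Y$ is $1-\mathbb E\|P_{X|Y}(\cdot\mid Y)\|^2$. This is the least mean squared error for the indicator vector of $X$. Let $D(R)$ be the infimum of the loss over channels with $I(W;Y)\le R$, where $W-X-Y$ is a Markov chain. For $\kappa>0$ define

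$$
G(\delta)=\Pr[\mathrm{Bin}(d,\delta)\ge2],\qquad f(R)=G(D(R)),
$$
$$
g_\kappa(s)=\inf\{\mathbb Ef(\kappa+U):\ U\ge0\text{ finitely supported},\ \mathbb EU\le s\},
$$
$$
F(\kappa,\phi,\sigma)=(1-\phi)\,g_\kappa\!\Big(\frac{\sigma}{1-\phi}\Big),\qquad F(\kappa,1,\sigma)=0 .
$$

**Lemma 3.4.**

- (a) $f$ is nonincreasing, and is $(d/\kappa)$-Lipschitz on $[\kappa,\infty)$.
- (b) $g_\kappa$ is convex and nonincreasing, and $g_\kappa(s)\le f(\kappa+s)$, with equality at $s=0$.
- (c) $F$ is continuous, nonincreasing in $\phi$ and $\sigma$, and $(d/\kappa)$-Lipschitz in $\sigma$.
- (d) $F=0$ if and only if $\sigma\ge(1-\phi)(I(W;X)-\kappa)$.

The proof is in Appendix A. By (b), $F(\kappa,\phi,0)$ is the expression in (1).

## 4 The Resampling Attack

The same attack works against every protocol. Given $(\mathbf W,T)$, the adversary draws an independent copy $(Z',K')$ of $(Z,K)$ from the posterior, and outputs $Z'$. Its misses are the positions
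$$B=\{p:Z'_p\notin Z\}.$$
By construction,
$$(\mathbf W,T,Z',K')\overset{\rm law}=(\mathbf W,T,Z,K),\qquad \mathbb E|B|\ge(1-\phi)m. \tag{2}$$
A prime on a function of $(\mathbf W,T,Z,K)$ means that it is evaluated at $(\mathbf W,T,Z',K')$.

Let $\mu_{pi}=\mathbb E[e_{pi}\mid\Pi]$ and $\nu_{pi}=\sum_x\mu_{pi}(x)P_{W|X=x}$. These are the posterior laws of $X_{pi}$ and $W_{Z_pi}$ given $\Pi$. Define the scores
$$\ell_p(\Pi,v)=\sum_{i=1}^k\ln\frac{\nu_{pi}(W_{vi})}{P_W(W_{vi})},\qquad \ell_p=\ell_p(\Pi,Z_p).$$

At missed positions, scores above $\ln n$ must be paid for with secret information.

**Lemma 4.1.** Every protocol satisfies
$$\mathbb E\sum_{p\in B}(\ell'_p-\ln n)_+\le H(K\mid T)+m\ln2 .$$

*Proof.* Put
$$\Lambda=\sum_rP_{K|T}(r\mid T)\;2^{-m}\sum_{\Gamma\subseteq[m]}\ \sum_z\ \prod_{p\in\Gamma}\frac{e^{\ell_p((T,r),z_p)}}{n},$$
where $z$ ranges over the injections $\Gamma\to[n]\setminus Z$. Given $(Z,T)$, the profiles of non-members are independent with law $P_W^{\otimes k}$. Each product therefore has conditional mean $n^{-|\Gamma|}$. There are at most $n^{|\Gamma|}$ injections, so $\mathbb E\Lambda\le1$.

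Keep only the term with $r=K'$, $\Gamma=\{p\in B:\ell'_p>\ln n\}$ and $z=Z'|_\Gamma$. This gives
$$\ln\Lambda\ge\ln P_{K|T}(K'\mid T)-m\ln2+\sum_{p\in B}(\ell'_p-\ln n)_+ .$$
Take expectations, using $\mathbb E\ln\Lambda\le0$ and (2). ∎

## 5 Phase Transition Theorems

### 5.1 Key Lemmas: From Tables to Individuals

A protocol can make the errors of different people cancel, as a published sum does. We show that cancellation cannot reduce the part of the error that involves two or more silos. Write
$$c_{pqi}=\mathbb E\big[\langle e_{pi}-\mu_{pi},\,e_{qi}-\mu_{qi}\rangle\mid\Pi\big],\qquad \delta_p=\frac1k\sum_i\big(1-\|\mu_{pi}\|^2\big).$$

**Lemma 5.1 (Pinning).** For every protocol there is a fixed set $\mathcal S\subseteq[m]$, with $|\mathcal S|\le m/\sqrt k$, such that after the records of $\mathcal S$ are appended as secret messages,
$$\sum_{p,q,i}\mathbb Ec_{pqi}^2\le mk^{3/2}.$$

*Proof.* Let $\mu^{\mathcal S}_{pi}$ be the mean of $e_{pi}$ given $\Pi$ and the records of $\mathcal S$. The potential $\Psi(\mathcal S)=\sum_{p,i}\mathbb E\|\mu_{pi}^{\mathcal S}\|^2$ lies in $[0,mk]$. Starting from the empty set, add a position whenever doing so raises $\Psi$ by more than $k^{3/2}$. The final set has at most $m/\sqrt k$ elements.

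Fix $q$ and put $\mathcal S_q=\mathcal S\cup\{q\}$. For the extended protocol, the tower rule lets us replace $e_{pi}$ by $\mu_{pi}^{\mathcal S_q}$ in $c_{pqi}$. The conditional variance of $e_{qi}$ is at most 1, so Cauchy–Schwarz gives
$$\sum_{p,i}\mathbb Ec_{pqi}^2\le\sum_{p,i}\mathbb E\|\mu_{pi}^{\mathcal S_q}-\mu_{pi}^{\mathcal S}\|^2=\Psi(\mathcal S_q)-\Psi(\mathcal S)\le k^{3/2}.$$
Sum over $q$. ∎

For a random vector, $\operatorname{Var}$ denotes the sum of the coordinate variances.

**Lemma 5.2 (No cancellation).** If $k\ge2d$, every protocol satisfies, almost surely,
$$\operatorname*{avg}_{|J|=d}\operatorname{Var}(N_J\mid\Pi)\ge\sum_pG(\delta_p)-\frac{d^2m}{k}-\frac{2d^2}{k^2}\sum_{p,q,i}c_{pqi}^2 .$$

*Proof.* Put $a_{pqi}=\langle\mu_{pi},\mu_{qi}\rangle$ and $h_{pq}(t)=\prod_{i\in J}(a_{pqi}+tc_{pqi})$. Both $a_{pqi}$ and $a_{pqi}+c_{pqi}=\Pr[X_{pi}=X_{qi}\mid\Pi]$ lie in $[0,1]$. Hence so does every factor of $h_{pq}(t)$ for $t\in[0,1]$. By the rectangle property,
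$$\operatorname{Var}(N_J\mid\Pi)=\sum_{p,q}\big(h_{pq}(1)-h_{pq}(0)\big).$$

For each $i$, the matrices $(a_{pqi})_{p,q}$ and $(c_{pqi})_{p,q}$ are Gram matrices. The matrix of derivatives $(\dot h_{pq}(0))$ is a sum of entrywise products of these, so it is positive semidefinite by the Schur product theorem. In particular its entries have a nonnegative sum. Therefore
$$\operatorname{Var}(N_J\mid\Pi)\ge\sum_{p,q}r_{pq},\qquad r_{pq}=h_{pq}(1)-h_{pq}(0)-\dot h_{pq}(0).$$
Generate $J$ from a uniform tuple $(i_1,\dots,i_d)$ of distinct silos.

*Off-diagonal terms.* Suppress $p,q$. Taylor's formula gives
$$\operatorname*{avg}_Jr=d(d-1)\int_0^1(1-t)\ \operatorname*{avg}_{i_1,\dots,i_d}\Big[c_{i_1}c_{i_2}\prod_{s\ge3}(a_{i_s}+tc_{i_s})\Big]dt .$$
Fix $i_3,\dots,i_d$. With sums over the remaining $k-d+2$ silos,
$$\operatorname*{avg}_{i_1,i_2}c_{i_1}c_{i_2}=\frac{(\sum c_i)^2-\sum c_i^2}{(k-d+2)(k-d+1)}\ge-\frac4{k^2}\sum_{i=1}^kc_i^2 .$$
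The product over $s\ge3$ lies in $[0,1]$. Hence $\operatorname{avg}_Jr_{pq}\ge-2d^2k^{-2}\sum_ic_{pqi}^2$.

*Diagonal terms.* Here $c_{ppi}=1-\|\mu_{pi}\|^2=1-a_{ppi}$. So $r_{pp}$ is the probability of at least two successes in independent trials with success probabilities $c_{ppi_1},\dots,c_{ppi_d}$. If the indices were drawn with replacement, its average would be $G(\delta_p)$. The two ways of drawing indices differ by at most $d^2/k$ in total variation. ∎

**Lemma 5.3 (One person defines one channel).** There are random variables $R_p\ge0$ such that
$$\delta_p\ge D(R_p),\qquad \mathbb E|R_p-\ell_p/k|\le C_0/\sqrt k,$$
where $C_0$ depends only on $P_{WX}$.

*Proof.* Fix $p$ and the transcript. Put $\bar\mu=k^{-1}\sum_i\mu_{pi}$, $\alpha=\max_x\bar\mu(x)/P_X(x)\ge1$ and $\pi_0=\min_xP_X(x)$. Consider two kinds of output:

- for $i\in[k]$, an output with probability $1/(k\alpha)$ and posterior $\mu_{pi}$;
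- for $x\in\mathcal X$, an output with probability $P_X(x)-\bar\mu(x)/\alpha$ and posterior concentrated at $x$.

The posteriors average to $P_X$, so they define a channel. Its loss is $\delta_p/\alpha\le\delta_p$. Outputs of the second kind have total probability $1-1/\alpha\le\alpha-1$, and $\mathrm{KL}(P_{W|X=x}\|P_W)\le\ln(1/\pi_0)$. Thus
$$I(W;Y)\le R_p:=\frac1k\sum_i\mathrm{KL}(\nu_{pi}\|P_W)+(\alpha-1)\ln\frac1{\pi_0},$$
which proves $\delta_p\ge D(R_p)$.

By Jensen's inequality, $\mathbb E\|\bar\mu-P_X\|\le\mathbb E\|k^{-1}\sum_ie_{pi}-P_X\|\le k^{-1/2}$. Hence $\mathbb E(\alpha-1)\le1/(\pi_0\sqrt k)$.

The transcript depends on the profiles only through the records. Given $\Pi$, the entries $W_{Z_pi}$, $i\in[k]$, are therefore independent with laws $\nu_{pi}$. So $\ell_p$ has conditional mean $\sum_i\mathrm{KL}(\nu_{pi}\|P_W)$ and conditional variance at most
$$k\max_\nu\sum_w\nu(w)\ln^2\frac{\nu(w)}{P_W(w)}=O(k).$$
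These two estimates prove the second claim. ∎

### 5.2 Lower Bound for Every Protocol

**Theorem 5.4.** Under Assumption 1, let $k\ge2d$, $n\ge2$, $1\le m\le n$ and $\kappa\ge(\ln n)/k$. Every protocol satisfies
$$\mathrm{err}_d\ge F(\kappa,\phi,\sigma)-\frac{C(1+1/\kappa)}{\sqrt k},$$
where $C$ depends only on $d$ and $P_{WX}$. The bound holds even if the tables are estimated from both $T$ and $K$.

*Proof.* Append the secret messages of Lemma 5.1. This leaves $T$ and $\phi$ unchanged and raises the coordination rate by at most $(\ln|\mathcal X|)/\sqrt k$. We apply the other lemmas to the extended protocol. Further conditioning can only lower the error, so Lemmas 5.1–5.3 give
$$\mathrm{err}_d\ge\frac1m\,\mathbb E\sum_pf(R_p)-\frac{3d^2}{\sqrt k}.$$

Put $U_p=(\ell_p/k-\kappa)_+$. By Lemma 3.4(a) and (b),
$$f(R_p)\ge f(\max\{R_p,\kappa\})\ge g_\kappa(U_p)-\frac d\kappa\,|R_p-\ell_p/k| .$$
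The last term has mean at most $dC_0/(\kappa\sqrt k)$.

Let $\beta=\mathbb E|B|/m\ge1-\phi$. We may assume $\phi<1$, so that $\beta>0$. Lemma 4.1 gives
$$\frac1m\,\mathbb E\sum_{p\in B}U'_p\le\tilde\sigma:=\sigma+\frac{\ln|\mathcal X|}{\sqrt k}+\frac{\ln2}k .$$
Use (2), then $g_\kappa\ge0$, then Jensen's inequality:
$$\frac1m\,\mathbb E\sum_pg_\kappa(U_p)=\frac1m\,\mathbb E\sum_pg_\kappa(U'_p)\ge\frac1m\,\mathbb E\sum_{p\in B}g_\kappa(U'_p)\ge\beta\,g_\kappa(\tilde\sigma/\beta).$$
The right side is $F(\kappa,1-\beta,\tilde\sigma)$. By Lemma 3.4(c), it is at least $F(\kappa,\phi,\sigma)-(d/\kappa)(\tilde\sigma-\sigma)$. ∎

### 5.3 A Matching Two-Round Protocol

**Theorem 5.5.** Under Assumptions 1 and 2, fix $\phi_0\in[0,1]$ and $\sigma_0\ge0$. There are two-round protocols with
$$\phi\le\phi_0+o(1),\qquad\sigma\le\sigma_0+o(1),\qquad\mathrm{err}_d\le F(\kappa,\phi_0,\sigma_0)+o(1).$$
They are non-coordinated if $\sigma_0=0$. By Theorem 5.4, $F$ is therefore the optimal limiting error.

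*Proof.* If $\phi_0=1$, publish everything. Otherwise fix $\gamma\in(0,\kappa/2)$. Choose a finitely supported $U\ge0$ with $\mathbb EU\le\sigma_0/(1-\phi_0)$ that attains $g_\kappa(\sigma_0/(1-\phi_0))$ to within $\gamma$.

Call $\lfloor\phi_0m\rfloor$ positions *exposed* and publish their records. Divide the other positions into groups indexed by the values $u$ of $U$, with sizes $m_u=(1-\phi_0)m\Pr[U=u]+O(1)$. For group $u$ choose a channel with
$$I(W;Y)\le\kappa-\gamma+u\qquad\text{and loss}\qquad\Delta_u\le D(\kappa-\gamma+u)+\gamma .$$

*Round 1.* Each silo passes each record $X_{pi}$ through its group's channel, obtaining $Y_{pi}$. For group $u$, the first
$$k_u=\Big\lfloor\frac{k(\kappa-\gamma)}{\kappa-\gamma+u}\Big\rfloor$$
silos publish their outputs. Every other silo sends its string of outputs secretly, and publishes the hash of that string given by Lemma B.1.

*Round 2.* For every group, every $J$ and every $j\in J$, silo $j$ publishes the histogram of $(X_{pj},(Y_{pi})_{i\in J})$ over the group.

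*Coordination.* By Lemma B.1, a secret string has entropy at most $m_u(\kappa-\gamma+u)+O(\sqrt m)$ given its hash. Group $u$ has $k-k_u$ such strings. Hence
$$H(K\mid T)\le k\sum_um_uu+O(m+k\sqrt m)\le mk(\sigma_0+o(1)).$$
If $\sigma_0=0$, then $U=0$ and $k_0=k$, so nothing is secret.

*Error.* Exposed positions contribute no error. For the others, let $\hat e_{pi}=\mathbb E[e_{pi}\mid Y_{pi}]$ and expand
$$\bigotimes_{i\in J}e_{pi}=\bigotimes_{i\in J}\big(\hat e_{pi}+(e_{pi}-\hat e_{pi})\big).$$
Round 2 determines the sum over $p$ of all terms with at most one residual factor $e_{pi}-\hat e_{pi}$. Use that sum as the estimate.

The omitted terms are centered. They are independent for different $p$, and orthogonal in $L^2$ for the same $p$. In group $u$, a term with $j$ residual factors has mean squared norm $\Delta_u^j(1-\Delta_u)^{d-j}$. Therefore
$$\mathrm{err}_d\le\frac1m\sum_um_uG(\Delta_u)\le F(\kappa,\phi_0,\sigma_0)+O(\gamma)+o(1),$$
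where the constant in $O(\gamma)$ depends only on $d$ and $\kappa$.

*Anonymity.* Appendix B proves $\phi\le\phi_0+o(1)$ for each fixed $\gamma$. Letting $\gamma\to0$ slowly enough finishes the proof. ∎

For uniform bits, let $I_1=\ln2-H_{\rm b}(1/(1+e^\varepsilon))$ be the information in one RR report. The loss of RR is $\Delta_\varepsilon=\frac12\operatorname{sech}^2(\varepsilon/2)$. Thus RR followed by Round 2 achieves error $G(\Delta_\varepsilon)$.

**Corollary 5.6 (Sharp threshold).** Let $W=X$ be a uniform bit and fix $\varepsilon>0$. Let Assumption 2 hold with $k/k^*\to c$, where $k^*=\ln n/I_1$. Among all non-coordinated protocols with $\mathrm{err}_d\le G(\Delta_\varepsilon)+o(1)$, the least limiting de-anonymization rate is
$$0\quad\text{if }c\le1,\qquad\qquad1-\frac{G(\Delta_\varepsilon)}{G(D(I_1/c))}>0\quad\text{if }c>1 .$$

*Proof.* Take $X\in\{\pm1\}$ and put $\xi=\mathbb E[X\mid Y]$. A channel has loss $(1-\mathbb E\xi^2)/2$ and information $\mathbb E\psi(\xi^2)$, where
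$$\psi(b)=\sum_{j\ge1}\frac{b^j}{2j(2j-1)}$$
is increasing and convex. By Jensen's inequality, a constant $\xi^2$ is optimal, and RR has $\xi^2=\tanh^2(\varepsilon/2)$. So $D(I_1)=\Delta_\varepsilon$, and $D$ is strictly decreasing on $[0,\ln2]$. Apply Theorems 5.4 and 5.5 with $\sigma=0$ and $(\ln n)/k\to I_1/c$. ∎

## 6 Impossibility Without Coordination

### 6.1 The Price of Accurate Tables

**Corollary 6.1.** Under Assumption 1, let $k\to\infty$ and $(\ln n)/k\to\kappa\in[0,I(W;X))$, with any cohort size. If $\mathrm{err}_d\to0$, then
$$\sigma\ge(1-\phi)\big(I(W;X)-\kappa\big)-o(1).$$
In particular, $\sigma\to0$ forces $\phi\to1$. Under Assumption 2, the bound is attained for every limiting value of $\phi$.

*Proof.* Suppose the bound fails by a fixed amount along a subsequence. Then $\sigma$ is bounded there, so we may assume that $(\phi,\sigma)$ converges to some $(\phi_0,\sigma_0)$. Theorem 5.4 gives $F(\kappa_1,\phi_0,\sigma_0)=0$ for every $\kappa_1>\kappa$. Apply Lemma 3.4(d) and let $\kappa_1\downarrow\kappa$ to reach a contradiction. Attainment follows from Theorem 5.5 and Lemma 3.4(d). ∎

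If Assumption 2 holds with $\kappa>I(W;X)$, then Appendix B, applied with $Y=X$, shows that even the raw records give $\phi\to0$. Accurate non-coordinated tables and raw records thus have the same threshold.

### 6.2 Correlated Populations and Few Statistics

**Theorem 6.2.** Let $k$ be even and let $\mathbf A\in\{\pm1\}^{n\times k}$ be any table, which the silos and the adversary may know. Obtain $\mathbf W$ by flipping each entry independently with probability $\tau\in(0,1/2]$, and let $X_{pi}=W_{Z_pi}$. Put $\omega=4\tau(1-\tau)$ and
$$S_j=\sum_pX_{p,2j-1}X_{p,2j},\qquad\mathrm{err}=\frac2{mk}\sum_{j=1}^{k/2}\mathbb E\operatorname{Var}(S_j\mid T).$$
For every $m\le n$, every protocol satisfies
$$1-\phi\le\frac{2\,\mathrm{err}}{\omega^2}+\frac{64}{\omega^4}\Big(\frac{\ln n+2}k+\sigma\Big).$$

The proof, in Appendix C, uses the same attack.

**Remark 6.3 (A trusted curator).** A curator who publishes every $S_j$ exactly has
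$$\phi\le\frac mn+\sqrt{\frac{k\ln(m+1)}{4m}}.$$
To see this, apply (3) of Appendix B to $|L\cap Z|-m^2/n$, with the reference law that makes $Z$ independent of $(\mathbf W,T)$. Under that law the overlap is hypergeometric, so Hoeffding's bound applies. The divergence is $I(Z;T\mid\mathbf W)\le\frac k2\ln(m+1)$.

For $m=\lfloor\sqrt n\rfloor$, the curator is therefore safe for all $k=o(\sqrt n/\ln n)$. Non-coordinated silos with $\mathrm{err}\to0$ expose 99% of the cohort once $k$ exceeds a constant multiple of $\ln n$, the constant depending on $\tau$.

## 7 Discussion: Consequences for Defense Design

The following guidelines hold under Assumptions 1 and 2.

**G1 (Two rounds suffice).** Sketches, fake records and longer public discussion cannot improve the limiting error of local randomization followed by sums.

**G2 (Secrets must scale with the data).** By continuity of $F$, a total of $o(mk)$ secret nats is asymptotically worth no more than none. Against an unbounded adversary, a short shared seed does not help.

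**G3 (More silos mean less information per pair).** Take uniform bits, exact profiles and $d=2$. Let $S$ be the inner product of two columns. The Fisher information of $T$ about their correlation, at correlation zero, is $m-\mathbb E\operatorname{Var}(S\mid T)$. Append the column sums as secret messages, at rate $o(1)$. Then $\operatorname{Var}(S\mid\Pi)=4\operatorname{Var}(N_J\mid\Pi)$. If $\phi$ and $\sigma$ vanish, Theorem 5.4 bounds the average Fisher information per pair by
$$m\big(1-4D(\kappa)^2+o(1)\big)\le m\big(4\kappa+o(1)\big),$$
where we used $\psi(b)\ge b/2$. The raw records have Fisher information $m$.

## 8 Conclusion

For cross-silo contingency tables, the need for coordination comes from the task and holds for every mechanism. With i.i.d. attributes, the function $F$ gives the exact limiting trade-off among accuracy, anonymity and shared secrecy.

**Scope.** De-anonymization here means naming members of the cohort. We do not claim that each name is attached to the right pseudonym. The exact formula concerns average squared error over all $d$-way tables, for fixed $d$ and fixed alphabets. For correlated populations we prove only Theorem 6.2, which needs independent noise and exact profiles.

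**Limitations.** The attack need not be efficient. If secure key agreement exists, silos can create a computationally secret channel by public discussion, so no efficient attack can be expected to cover all interactive protocols.

## Appendix A. Proof of Lemma 3.4

(a) The function $D$ is nonincreasing, takes values in $[0,1]$, and is convex by time sharing between channels. Its slopes on $[\kappa,\infty)$ therefore have magnitude at most $1/\kappa$. The function $G$ is nondecreasing and $d$-Lipschitz, by coupling the $d$ trials.

(b) Mixing the laws of two choices of $U$ gives convexity. Monotonicity is immediate. The choice $U=s$ gives the inequality, and at $s=0$ it is the only choice.

(c) Suppose $\mathbb EU\le s+t$ with $t>0$. Then $\tilde U=sU/(s+t)$ has $\mathbb E\tilde U\le s$ and $\mathbb E|U-\tilde U|\le t$. By (a), $g_\kappa$ is thus $(d/\kappa)$-Lipschitz. Also by (a), $g_\kappa(s)$ is locally Lipschitz in $\kappa$, uniformly in $s$. The claims follow from these facts and (b). Continuity at $\phi=1$ follows from $0\le F\le1-\phi$.

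(d) Write $I=I(W;X)$. The identity channel gives $f(R)=0$ for $R\ge I$. If the loss of a channel tends to zero, then so does $H(X\mid Y)$. Since $I(W;Y)\ge I-H(X\mid Y)$, we have $f(R)>0$ for $R<I$.

Hence $g_\kappa(s)=0$ when $s\ge I-\kappa$. If $s<I-\kappa$, choose $t$ with $s<t<I-\kappa$. Markov's inequality gives $g_\kappa(s)\ge(1-s/t)f(\kappa+t)>0$. ∎

## Appendix B. Completing the Proof of Theorem 5.5

**Lemma B.1 (Hashing).** Let $(W^b,Y^b)$ consist of $b$ i.i.d. copies of a finite-valued pair $(W,Y)$, and let $M=\lceil e^{bH(Y|W)}\rceil$. There is a map $h$ into $[M]$ such that
$$H(h(Y^b)\mid W^b)\ge\ln M-O(\sqrt b),\qquad H(Y^b\mid h(Y^b))\le bI(W;Y)+O(\sqrt b).$$

*Proof.* Choose $h$ uniformly at random. For fixed strings $w,y$, the mean of $\Pr[h(Y^b)=h(y)\mid W^b=w]$ over $h$ is at most $P(y\mid w)+1/M$. By Jensen's inequality,
$$\mathbb E_hH(h(Y^b)\mid W^b)\ge\mathbb E\min\{-\ln P(Y^b\mid W^b),\ \ln M\}-\ln2 .$$
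The first argument of the minimum has mean $\ln M-O(1)$ and variance $O(b)$. So some $h$ satisfies the first bound. The second follows from $H(Y^b\mid h(Y^b))=bH(Y)-H(h(Y^b))$. ∎

We use the following consequence of the Donsker–Varadhan formula [19]:
$$\text{if }\ \mathbb E_Qe^{tV}\le e^{t^2m/8}\ \text{ for all }t>0,\quad\text{then }\ \mathbb E_PV\le\sqrt{m\,\mathrm{KL}(P\|Q)/2}. \tag{3}$$

**A reference law.** Let $P$ be the law of $(\mathbf W,Z,T)$. Let $O_p$ consist of the records or outputs of position $p$ that are published directly. Define $Q$ as follows:

- $\mathbf W$ has its usual law, and the $Z_p$ are i.i.d. uniform and independent of $\mathbf W$;
- the $O_p$ are generated independently from the $W_{Z_p}$, through the same channels as under $P$;
- the hashes and the Round 2 messages are uniform on their ranges and independent of everything else.

We bound $\mathrm{KL}(P\|Q)$ by the chain rule. Sampling without replacement contributes at most $m^2/n$ when $m\le n/2$. The $O_p$ contribute nothing. Under $P$, the $O(k)$ hashes and the $O_p$ are independent given $(\mathbf W,Z)$, so each hash contributes $O(\sqrt m)$ by Lemma B.1. Round 2 contributes at most the logarithm of the size of its range. By Assumption 2,
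$$\mathrm{KL}(P\|Q)\le m^2/n+O(k\sqrt m)+O(k^d\ln(m+1))=o(m). \tag{4}$$

**One position.** Under $Q$ and given $(\mathbf W,T)$, the $Z_p$ are independent with laws $\rho_p=Q(Z_p=\cdot\mid\mathbf W,O_p)$. For an unexposed $p$, put
$$\imath=\ln\frac{Q(O_p\mid W_{Z_p})}{Q(O_p)}.$$
This is a sum of independent terms, with mean at most $k(\kappa-\gamma)$ and variance $O(k)$.

Let $t=k(\kappa-\gamma/2)$. On the event $\imath\le t$, the law of $(\mathbf W,Z_p,O_p)$ is at most $e^t$ times the law that makes $O_p$ independent of $(\mathbf W,Z_p)$. Hence any guess of $Z_p$ from $(\mathbf W,O_p)$ succeeds with probability at most
$$Q(\imath>t)+e^t/n=o(1).$$
Applying this to a guess drawn from $\rho_p$ gives $\mathbb E_Q\|\rho_p\|^2=o(1)$, uniformly over unexposed $p$.

**All positions.** The sums below run over unexposed positions. Put $\Omega=\max_{|L|=m}\sum_p\rho_p(L)$. Under $Q$ and given $\mathbf W$, the $\rho_p$ are independent, and the mean of each is the uniform law. By Cauchy–Schwarz,
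$$(\mathbb E_Q\Omega)^2\le m\,\mathbb E_Q\Big\|\sum_p\rho_p\Big\|^2\le m\big(o(m)+m^2/n\big)=o(m^2).$$

It suffices to consider deterministic lists $L=L(\mathbf W,T)$. For these,
$$\sum_p\mathbf 1[Z_p\in L]\le\sum_p\big(\mathbf 1[Z_p\in L]-\rho_p(L)\big)+\big(\Omega-\mathbb E_Q[\Omega\mid\mathbf W]\big)+\mathbb E_Q[\Omega\mid\mathbf W].$$
The first term satisfies the hypothesis of (3) by Hoeffding's lemma. So does the second, by the bounded-differences inequality, since changing one $O_p$ moves $\Omega$ by at most 1. By (4), each has $P$-mean at most $o(m)$. The third term has the same mean under $P$ and $Q$, which is $o(m)$. Exposed positions add at most $\phi_0m$ correct names. Thus $\phi\le\phi_0+o(1)$. ∎

## Appendix C. Proof of Theorem 6.2

The columns are independent given $Z$, and hence given $\mathcal F=(Z,\Pi)$. Order the positions increasingly in odd columns and decreasingly in even columns. Let $\xi_{pi}$ be the mean of $X_{pi}$ given $\mathcal F$ and the preceding records of column $i$. Fix a $[-1,1]$-valued version that is defined for all values of these arguments. Put
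$$\theta_{pi}=(1-2\tau)A_{Z_pi},\qquad\eta_{pi}=X_{pi}-\xi_{pi},\qquad\zeta_{pi}=\xi_{pi}-\theta_{pi},\qquad s_p=\frac1k\sum_i\zeta_{pi}^2 .$$

**Step 1: Accuracy forces predictability.** Condition on $\mathcal F$, and take $i=2j-1$ and $l=2j$. Within each column the $\eta$'s are martingale differences, and the two columns are independent. So the products $\eta_{pi}\eta_{pl}$ are centered and orthogonal. Moreover,
$$\mathbb E[S_j\,\eta_{pi}\eta_{pl}]=\sum_q\mathbb E[X_{qi}\eta_{pi}]\,\mathbb E[X_{ql}\eta_{pl}]=\mathbb E\eta_{pi}^2\,\mathbb E\eta_{pl}^2,$$
because the first factor vanishes for $q<p$ and the second for $q>p$. Bessel's inequality gives
$$\operatorname{Var}(S_j\mid\mathcal F)\ge\sum_p\mathbb E\big[(1-\xi_{pi}^2)(1-\xi_{pl}^2)\mid\mathcal F\big].$$
Hence $m\cdot\mathrm{err}\ge\mathbb E\sum_pb_p$, where
$$b_p=\frac2k\sum_j(1-\xi_{p,2j-1}^2)(1-\xi_{p,2j}^2)\ge0 .$$
Since $1-\theta_{pi}^2=\omega$, we have $|1-\xi_{pi}^2-\omega|\le2|\zeta_{pi}|$. Therefore
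$$b_p\ge\omega^2-4\sqrt{s_p}\ge\frac{\omega^2}2-\frac{8s_p}{\omega^2}.$$
Run the resampling attack; (2) does not use Assumption 1. Passing to primed variables and keeping only $p\in B$, we obtain
$$m\cdot\mathrm{err}\ge\frac{\omega^2}2(1-\phi)m-\frac8{\omega^2}\,\mathbb E\sum_{p\in B}s'_p . \tag{5}$$

**Step 2: Non-members are not predictable.** In this proof use the score
$$\ell_p=\sum_i\Big(\zeta_{pi}(X_{pi}-\theta_{pi})-\tfrac12\zeta_{pi}^2\Big).$$
Write $\ell_p(z,r)$ for its value with cohort $z$, transcript $(T,r)$ and records $(W_{z_qi})_{q,i}$.

Fix $z$ and $r$, and condition on $Z$, $T$ and the members' profiles. The entries of non-members remain independent with their original laws. Reveal each column in its own order. Each $\zeta_{pi}$ is determined before its entry is revealed, so Hoeffding's lemma gives
$$\mathbb E\Big[\exp\sum_{p:\,z_p\notin Z}\ell_p(z,r)\ \Big|\ Z,T,(W_v)_{v\in Z}\Big]\le1 .$$
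Sum these exponentials over $z$ and $r$ with weights $n^{-m}P_{K|T}(r\mid T)$. The sum has mean at most 1. Keep the term $(Z',K')$ and take logarithms, as in Lemma 4.1:
$$\mathbb E\sum_{p\in B}\ell'_p\le m\ln n+H(K\mid T). \tag{6}$$

**Step 3: Comparing the two.** Put $V_p=-\frac12\sum_i\zeta_{pi}\eta_{pi}-\frac18\sum_i\zeta_{pi}^2$. Since $X_{pi}-\theta_{pi}=\zeta_{pi}+\eta_{pi}$, we have
$$\frac k4s_p=\ell_p+2V_p .$$
Hoeffding's lemma and the independence of the columns given $\mathcal F$ yield $\mathbb Ee^{V_p}\le1$. Thus $\mathbb E(V'_p)_+=\mathbb E(V_p)_+\le1$. Together with (6), this gives
$$\mathbb E\sum_{p\in B}s'_p\le4m\Big(\frac{\ln n+2}k+\sigma\Big).$$
Substituting into (5) proves the theorem. ∎
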